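# Sharp bounds on the noise gain of multi-orientation super-resolution MRI in a white-noise model

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we ask how much noise can be saved by fusing thick-slice MRI scans instead of acquiring thin slices directly, at equal resolution and scan time. The model has band-limited images on an unbounded field of view, single-lobed slice profiles, possibly overlapping slices, and white noise. We prove that $N$ slice orientations reduce the worst-case noise variance by a factor of at most $N$. This factor is attained by $N\le3$ orthogonal scans with downsampling ratio $\sqrt N$. It is attained up to $O(N^{1/3})$ by $N$ equiangular scans with ratio $2N/\pi$, which is the rule used in practice. For the mean squared error, under unbiasedness or an isotropic Gaussian prior with spectrum bounded above and below, we determine the optimum up to a factor two in scan time. In the limit of very thick box slices we determine it exactly, and the optimal slice planes are precisely the mirrors of finite reflection groups.

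## I. INTRODUCTION

In multi-slice magnetic resonance imaging (MRI), a thick slice returns more signal than a thin one, and fewer thick slices are needed to cover an organ. Multi-frame super-resolution tries to keep these advantages while restoring isotropic resolution. It fuses scans that are shifted [1], orthogonal [2], or rotated about a common axis [3].

Prévost and Odille [4] proved that three orthogonal scans determine a generic image of suitably low multilinear ranks in the absence of noise. They concluded that their method might improve the trade-off between scan time, resolution and signal-to-noise ratio (SNR), and they left non-orthogonal scans for future work. Whether super-resolution improves this trade-off at all is the title question of Plenge et al. [5].

That question has been studied by experiments and by numerical noise propagation for particular protocols [5], [6], [7]. A Fourier covering argument suggests using $N\approx\pi d/2$ rotations when slices are $d$ times thicker than the target resolution; see [5], [6]. The zone theorem of Jiang and Polyanskii [8] shows that this covering is the most economical one, but it involves neither noise nor time. We know of no earlier sharp bound that holds over all orientations, thicknesses and allocations of time.

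In this paper, we give such bounds for the idealized model of Section II.

- The worst-case noise variance improves on a direct scan by a factor of at most $N$, the number of orientations. This is exact for $N\le3$ and asymptotically exact for large $N$.
- For unbiased estimation or the Gaussian priors of Section II, the best mean squared error in time $T$ depends only on $NT$, up to a factor two in $T$.
- In the limit of very thick box slices, that factor two disappears and we classify the optimal orientations. The classification does not depend on the prior.

The optimal protocols use overlapping slices, that is, shifted repetitions of a scan.

The proofs rest on a link with polarization inequalities. The worst-case upper bound follows from the strong polarization inequality, conjectured by Ball and Frenkel and proved by Martínez and Ortega-Moreno [9], in the weighted form of Galicer, Ortega-Moreno and Pinasco [10]. Reflection groups appear as extremizers in [9]. For the mean squared error we need an averaged form on the sphere, with its equality cases. Closely related Gaussian averages are treated in [11], [12]. We prove the spherical form directly, by extending the rotation argument of Pillai and Meng [13] and the residue computation of Pitman and Williams [14].

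Notation and definitions occupy the rest of this section. Section II sets up the model, Section III proves the bounds, and Section IV applies them to standard protocols.

### A. Basic notation

We write $\hat u(\xi)=\int u(x)e^{-\mathrm i\xi\cdot x}dx$ and $\operatorname{sinc}y=(\sin y)/y$. The target resolution is $\varepsilon$, the cutoff frequency is $K=\pi/\varepsilon$, and $B=\{\xi\in\mathbb R^3:|\xi|\le K\}$. An *image* is a real function $u\in L^2(\mathbb R^3)$ with $\hat u$ supported in $B$.

The $l$-th multilinear rank of $u$ is the dimension of the span of its sections in the variable $x_l$. It bounds the corresponding rank of any tensor sampled from $u$ on a Cartesian grid.

### B. Mirror systems

An *orientation* is a unit vector $\theta$ up to sign. A finite set of orientations is a *mirror system* if the reflection in each plane $\theta_i^\perp$ permutes these planes. By the classification of finite reflection groups [15], the mirror systems in $\mathbb R^3$ are, up to rotation:

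- the *fans* $\theta_j=(\cos\frac{\pi j}N,\sin\frac{\pi j}N,0)$, $1\le j\le N$;
- a fan together with its axis, which includes three orthogonal directions;
- the normals of the 6, 9 and 15 symmetry planes of the regular tetrahedron, cube and icosahedron.

## II. SUPER-RESOLUTION AS A DESIGN PROBLEM

### A. The acquisition model

A *profile* is a nonzero integrable function $\psi:\mathbb R\to[0,1]$ that is first nondecreasing and then nonincreasing. The *box* of thickness $h$ is the indicator of an interval of length $h$, and its downsampling ratio is $d=h/\varepsilon$. Boxes correspond to the averaging matrices of [4].

A *scan* has an orientation $\theta$, a profile $\psi$, a spacing $\Delta>0$, an offset $b$ and a readout time $\tau>0$ per slice. It returns
$$Y_n=A_nu+\tau^{-1/2}\zeta_n,\qquad A_nu(y)=\int\psi(t-b-n\Delta)\,u(y+t\theta)\,dt, \tag{1}$$
for $n\in\mathbb Z$ and $y\in\theta^\perp$. The $\zeta_n$ are standard white Gaussian noises, independent across slices and scans. The scan uses time $\gamma=\tau/\Delta$ per unit length of the field of view.

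A *protocol* is a finite family of scans, and its *time* is $T=\sum\gamma$. We denote its distinct orientations by $\theta_1,\dots,\theta_N$ and the time spent on $\theta_i$ by $T_i$. Any number of scans may share an orientation. The model ignores relaxation and motion, and it excludes multi-band excitation and phase encoding across the slice.

### B. Figures of merit

The Fisher information of a protocol is the quadratic form
$$Q(u)=\sum_{\rm scans}\tau\sum_n\|A_nu\|_2^2 .$$
If the image is known to be a multiple of a pattern $u$ of unit norm, the data amount to one Gaussian observation of its amplitude, with variance $1/Q(u)$. The worst-case variance is therefore $1/\lambda$, and we define the *gain* $G$ by
$$\lambda=\inf_{u\ne0}\frac{Q(u)}{\|u\|_2^2},\qquad G=\frac{K^2\lambda}{4T}. \tag{2}$$
The *direct scan* uses boxes with $h=\Delta=\varepsilon$. It has $G=1$ by Lemma II.1 below, so $\sqrt G$ is the improvement in worst-case SNR at equal time.

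For the mean squared error, fix a bounded measurable $w:[0,K]\to[0,\infty)$ that is either identically zero or bounded away from zero. Put $\|u\|_w^2=(2\pi)^{-3}\int w(|\xi|)|\hat u|^2d\xi$ and
$$e(z)=\sup_{u(z)\ne0}\frac{u(z)^2}{Q(u)+\|u\|_w^2},\qquad \mathcal E=\liminf_{\rho\to\infty}\ \operatorname*{mean}_{|z|\le\rho}\ e(z). \tag{3}$$
This is the standard expression for the optimal error in a linear Gaussian model. For $w=0$, it is the Cramér–Rao bound, the least variance of an unbiased estimator of $u(z)$. Otherwise, it is the posterior variance of $u(z)$ for a stationary Gaussian field with spectral density $1_B/w$. In that case it is the least mean squared error of any estimator, linear or not.

### C. Fourier reformulation

Define
$$I(\xi)=\sum_{\rm scans}\gamma\,|\hat\psi(\theta\cdot\xi)|^2,\qquad 
J(\xi)=\sum_{\rm scans}\gamma\,|\hat\psi(\theta\cdot\xi)|\sum_{m\ne0}\Big|\hat\psi\Big(\theta\cdot\xi+\frac{2\pi m}\Delta\Big)\Big| .$$
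The function $I$ is continuous and even, and $J$ accounts for aliasing. A profile has total variation at most 2, so $|\hat\psi(s)|\le2/|s|$. Hence
$$I(\xi)\le4\sum_{i=1}^N\frac{T_i}{(\theta_i\cdot\xi)^2}. \tag{4}$$

**Lemma II.1.** *For every protocol, the following hold.*

1) *We have*
$$\lambda\le\min_BI,\qquad \mathcal E\ge(2\pi)^{-3}\int_B\frac{d\xi}{w(|\xi|)+I(\xi)}. \tag{5}$$
*The first bound remains true if the infimum in (2) is restricted to multilinear ranks at most $(2,2,2)$.*

2) *If all spacings are at most $\varepsilon$, both bounds in (5) are equalities.*

3) *We have $\lambda\ge\inf_B(I-J)$.*

*Proof.* For one scan, let $v(x)=\int\psi(t)u(x+t\theta)dt$ and $q(s)=\int_{\theta^\perp}v(y+s\theta)^2dy$. Then $|\hat v(\xi)|=|\hat\psi(\theta\cdot\xi)\hat u(\xi)|$, the function $q$ is integrable, and
$$\hat q(\omega)=(2\pi)^{-3}\int\hat v(\xi+\omega\theta)\overline{\hat v(\xi)}\,d\xi$$
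vanishes for $|\omega|\ge2K$. By Poisson summation, the contribution of the scan to $Q(u)$ is
$$\tau\sum_nq(b+n\Delta)=\gamma\sum_m\hat q(2\pi m/\Delta)\,e^{2\pi\mathrm imb/\Delta}. \tag{6}$$
Over all scans, the terms with $m=0$ add up to $\bar Q(u)=(2\pi)^{-3}\int I|\hat u|^2$.

• *Proof of 1)* Translating $u$ by $z$ replaces $b$ by $b-\theta\cdot z$ in (6). So the mean of $Q(u(\cdot-z))$ over $|z|\le\rho$ tends to $\bar Q(u)$.

Take $u(x)=\cos(\xi_0\cdot x)\chi(x_1)\chi(x_2)\chi(x_3)$, with $\xi_0$ interior to $B$ and $\chi$ real. All its translates have ranks at most $(2,2,2)$. As the support of $\hat\chi$ shrinks to $0$, the ratio $\bar Q(u)/\|u\|_2^2$ tends to $I(\xi_0)$. This gives the first bound.

Next, take $\hat g=1_B/(w+I+\delta)$ with $\delta>0$. Then $\bar Q(g)+\|g\|_w^2\le g(0)$. Testing (3) with $g(\cdot-z)$ and applying Jensen's inequality in $z$ gives $\mathcal E\ge g(0)$. Let $\delta\to0$.

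• *Proof of 2)* Only the term $m=0$ survives in (6), so $Q=\bar Q$. This gives the equality for $\lambda$. The equality for $\mathcal E$ follows from the Cauchy–Schwarz inequality in (3).

• *Proof of 3)* Bound the terms with $m\neq0$ using $2|\hat u(\xi)\hat u(\xi+\omega\theta)|\le|\hat u(\xi)|^2+|\hat u(\xi+\omega\theta)|^2$. Their total is at most $(2\pi)^{-3}\int J|\hat u|^2$ in absolute value. $\square$

## III. OPTIMALITY ANALYSIS

### A. An inequality on the sphere

We first compare the right-hand side of (4) with its value for a single orientation.

**Theorem III.1.** *Let $\theta_1,\dots,\theta_N$ be distinct orientations, and let $p_i>0$ with $\sum p_i=1$. For $X$ uniform on the unit sphere, set*
$$S=\sum_i\frac{p_i^2}{(\theta_i\cdot X)^2},\qquad V=\sum_i\frac{p_i\theta_i}{\theta_i\cdot X},\qquad R=\frac1{|V|}.$$

1) *$R$ is uniform on $[0,1]$, and $\mathbb E[S\mid R]=R^{-2}$.*

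2) *For every convex $\Phi:(0,\infty)\to[0,\infty)$,*
$$\mathbb E\,\Phi(S)\ge\int_0^1\Phi(r^{-2})\,dr. \tag{7}$$
*In particular, $S\le1$ at some point of the sphere.*

3) *Suppose that $p_i=1/N$, that $\Phi$ is strictly convex, and that the integral in (7) is finite. Then equality holds if and only if the $\theta_i$ form a mirror system.*

The law of $R$ is the spherical form of [13, Theorem 2.2]. The last assertion of 2) is [10, Theorem 1] in dimension three.

*Proof.* • *Proof of 1)* Since $V\cdot X=1$, we can write $V=X+W$ with $W\perp X$. In particular, $0<R\le1$ almost surely. Put
$$D=|V|^2-S=\sum_{i\ne j}\frac{p_ip_j\,\theta_i\cdot\theta_j}{(\theta_i\cdot X)(\theta_j\cdot X)}.$$

We start with integrability. Fix a unit vector $x_0$ in each of the finitely many open regions cut out by the planes $\theta_i^\perp$. On that region, $V\cdot x_0=\sum_ip_i|\theta_i\cdot x_0|/|\theta_i\cdot X|$. Hence $|V|\ge c\sum_i|\theta_i\cdot X|^{-1}$ for some $c>0$, and for $i\ne j$,
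$$\frac R{|\theta_i\cdot X||\theta_j\cdot X|}\le\frac{1/c}{|\theta_i\cdot X|+|\theta_j\cdot X|}. \tag{8}$$
The right-hand side is comparable to the inverse distance to two antipodal points, so it is integrable on the sphere.

Now complete $X$ to a uniformly random orthonormal pair $(X,X')$, and let $Z=V\cdot X'=W\cdot X'$. For $a>0$, averaging over $X'$ gives
$$\mathbb E\Big[\frac a{a^2+Z^2}\,\Big|\,X\Big]=\frac1{\sqrt{a^2+|W|^2}}=\frac R{\sqrt{1+(a^2-1)R^2}}. \tag{9}$$

Rotating the pair by an angle $\varphi$ in its own plane preserves its law. Write $X_\varphi=X\cos\varphi+X'\sin\varphi$ and $\theta_i\cdot X_\varphi=\rho_i\sin(\varphi-\varphi_i)$. Almost surely, all $\rho_i$ are positive and the $\varphi_i$ are distinct modulo $\pi$. For the rotated pair,
$$Z(\varphi)=\sum_ip_i\cot(\varphi-\varphi_i).$$
This function has negative imaginary part when $\operatorname{Im}\varphi>0$, and it tends to $-\mathrm i$ as $\operatorname{Im}\varphi\to\infty$. Therefore $f=1/(a+\mathrm iZ)$ is holomorphic near the closed upper half-plane and vanishes at each $\varphi_i$. It follows that, for $i\ne j$, the two functions
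$$f(\varphi)\qquad\text{and}\qquad\frac{f(\varphi)}{\rho_i\rho_j\sin(\varphi-\varphi_i)\sin(\varphi-\varphi_j)}$$
are holomorphic there and $\pi$-periodic. By Cauchy's theorem, their means over $[0,\pi]$ equal their limits at $\mathrm i\infty$, which are $1/(a+1)$ and $0$.

Take real parts, using $\operatorname{Re}f=a/(a^2+Z^2)$ on the real line, and then take expectations. Fubini's theorem applies by (8) and (9). With $\beta=a^2-1$, we obtain
$$\mathbb E\frac R{\sqrt{1+\beta R^2}}=\frac1{a+1}=\int_0^1\frac{r\,dr}{\sqrt{1+\beta r^2}},\qquad \mathbb E\frac{RD}{\sqrt{1+\beta R^2}}=0 .$$
Expanding at $\beta=0$ gives, for all $n\ge0$,
$$\mathbb E[R^{2n}R]=\int_0^1r^{2n}\,r\,dr,\qquad \mathbb E[R^{2n}RD]=0 .$$
Even polynomials are dense in $C[0,1]$, and $RD$ is integrable. Since $R>0$, we conclude that $R$ is uniform and that $\mathbb E[RD\mid R]=0$. The latter says that $\mathbb E[S\mid R]=R^{-2}$.

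• *Proof of 2)* Apply Jensen's inequality conditionally on $R$. The choice $\Phi(s)=(1+\delta-s)_+$ shows that $S<1+\delta$ somewhere, for each $\delta>0$. Compactness gives a point where $S\le1$.

• *Proof of 3)* Equality holds if and only if $D=0$ almost surely. Let $P(x)=\prod_i\theta_i\cdot x$. Then $D=\nabla^2P/(N^2P)$, so equality means that $P$ is harmonic. The remaining step is classical.

If $P$ is harmonic, the Schwarz reflection principle makes it odd under the reflection in each $\theta_i^\perp$. That reflection then permutes the zero planes of $P$.

Conversely, for a mirror system each reflection sends $P$ to $\pm P$. The sign is negative because $\theta_i\cdot x$ is a simple factor. So $\nabla^2P$ is also odd under each reflection, and is therefore divisible by $P$. Having lower degree, it vanishes. $\square$

### B. Worst-case noise

**Theorem III.2.**

1) *Every protocol with at most $N$ orientations has $G\le N$. This remains true if (2) is restricted to images of multilinear ranks at most $(2,2,2)$.*

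2) *For $N\le3$, take $N$ orthogonal box scans with equal times, spacing $\varepsilon$ and ratio $d=\sqrt N$. Then $G=N$.*

3) *For $N\ge2$, take the fan of $N$ box scans with equal times, spacing $\varepsilon$ and ratio $d=2N/\pi$. Then $G\ge N-CN^{1/3}$, where $C$ is an absolute constant.*

4) *For every $\delta>0$ there is $C_\delta$ with the following property. For all large $N$, some protocol on the fan has $G\ge(1-\delta)N$ and uses, in total, at most $C_\delta$ times as many slices per unit length as the direct scan.*

*Proof.* • *Proof of 1)* Put
$$L=\Big(\sum_i\sqrt{T_i}\Big)^2\le NT,\qquad p_i=\sqrt{T_i/L}. \tag{10}$$
For a unit vector $x$, inequality (4) becomes
$$I(kx)\le4L\,S(x)/k^2. \tag{11}$$
Choose $x$ with $S(x)\le1$ and take $k=K$. Lemma II.1 gives $\lambda\le4NT/K^2$.

• *Proof of 2)* The function
$$g(v)=\operatorname{sinc}^2\sqrt v=\prod_{n\ge1}\Big(1-\frac v{\pi^2n^2}\Big)^2$$
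is convex and nonincreasing on $[0,\pi^2]$, since its factors are nonnegative and have these properties. Let $h=\sqrt N\varepsilon$. For $\xi\in B$, the numbers $v_i=(h\,\theta_i\cdot\xi/2)^2$ have sum at most $N\pi^2/4<\pi^2$. Thus
$$I(\xi)=\frac{Th^2}N\sum_ig(v_i)\ge Th^2g(\pi^2/4)=\frac{4NT}{K^2}.$$
Conclude by Lemma II.1, part 2).

• *Proof of 3) and 4)* The required estimates of trigonometric sums are given in the Appendix. $\square$

### C. Mean squared error

Define the strictly decreasing function
$$\mathcal R(L)=\frac1{2\pi^2}\int_0^K\!\!\int_0^1\frac{k^2\,dr\,dk}{w(k)+L/(kr)^2}.$$
For a set $\Theta$ of orientations, let $\mathcal E_\Theta(d)$ be the infimum of $\mathcal E$ over protocols of time $T$ whose orientations lie in $\Theta$ and whose profiles are boxes of thickness at least $d\varepsilon$. Different scans may have different thicknesses. This quantity is nondecreasing in $d$.

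**Theorem III.3.** *Let $w$ be as in Section II-B.*

1) *The infimum of $\mathcal E$ over all protocols of time $T$ with at most $N$ orientations lies between $\mathcal R(4NT)$ and $\mathcal R(2NT)$. In particular, for unbiased estimation,*
$$\frac{\pi^3}{120\,NT\varepsilon^5}\le\inf\mathcal E\le\frac{\pi^3}{60\,NT\varepsilon^5}.$$

2) *For every set $\Theta$ of $N$ orientations,*
$$\lim_{d\to\infty}\mathcal E_\Theta(d)\ge\mathcal R(2NT),$$
*with equality if and only if $\Theta$ is a mirror system.*

Thus, in the thick-slice limit, $N$ orientations in time $T$ never do better than one orientation in time $NT$, and only mirror systems do as well.

*Proof.* • *Proof of 2)* Write $s_i=\theta_i\cdot\xi$. For an allocation $\mathbf T=(T_i)$ with $T_i\ge0$ and $\sum T_i=T$, put
$$I_{\mathbf T}=2\sum_i\frac{T_i}{s_i^2},\qquad\mathcal F(\mathbf T)=(2\pi)^{-3}\int_B\frac{d\xi}{w+I_{\mathbf T}}.$$
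We first show that
$$\lim_{d\to\infty}\mathcal E_\Theta(d)=\min_{\mathbf T}\mathcal F(\mathbf T). \tag{12}$$

For the upper bound, split each $T_i$ equally among boxes of thickness $l\varepsilon$ and spacing $\varepsilon$, where $l$ runs over $2n$ consecutive integers larger than $d$. With $\alpha_i=\varepsilon s_i/2\in[-\pi/2,\pi/2]$,
$$I=\sum_i\frac{4T_i}{s_i^2}\cdot\frac1{2n}\sum_l\sin^2(l\alpha_i).$$
This tends to $I_{\mathbf T}$ almost everywhere on $B$ as $n\to\infty$. Moreover, $|\sin\alpha|\le|\sin l\alpha|+|\sin(l+1)\alpha|$. Pairing consecutive terms shows that the mean over $l$ is at least $\frac14\sin^2\alpha_i\ge\alpha_i^2/\pi^2$. Hence $I\ge T\varepsilon^2/\pi^2$ on $B$. Dominated convergence and Lemma II.1 give $\mathcal E_\Theta(d)\le\mathcal F(\mathbf T)$ for every $d$ and $\mathbf T$.

For the lower bound, take protocols that come within $o(1)$ of $\mathcal E_\Theta(d)$ as $d\to\infty$. Along a subsequence, their allocations $\mathbf T$ converge to some $\mathbf T^*$. For boxes,
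$$I=I_{\mathbf T}-2\sum_{\rm scans}\gamma\,\frac{\cos(h\,\theta\cdot\xi)}{(\theta\cdot\xi)^2}.$$
By convexity,
$$\frac1{w+I}\ge\frac1{w+I_{\mathbf T^*}}-\frac{I-I_{\mathbf T^*}}{(w+I_{\mathbf T^*})^2}.$$
Integrate over $\{\xi\in B:\min_i|s_i|\ge\delta\}$. Since $I_{\mathbf T^*}\ge2T/K^2$, the finitely many weights $s_i^{-2}(w+I_{\mathbf T^*})^{-2}$ are bounded on this set. By the Riemann–Lebesgue lemma, their integrals against $\cos(hs_i)$ tend to zero uniformly over $h\ge d\varepsilon$. As $\sum\gamma=T$, the integral of the last fraction tends to zero. Using (5) and letting $\delta\to0$ gives $\lim\mathcal E_\Theta(d)\ge\mathcal F(\mathbf T^*)$. This proves (12).

Now define $L$ and $p_i$ by (10), omitting any orientation with $T_i=0$. On each sphere $|\xi|=k$, apply (7) to the strictly convex function $\Phi(s)=1/(w(k)+2Ls/k^2)$. This yields
$$\mathcal F(\mathbf T)\ge\mathcal R(2L)\ge\mathcal R(2NT).$$
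The second inequality is an equality exactly when all $T_i=T/N$. In that case, by Theorem III.1, the first is an equality exactly when $\Theta$ is a mirror system.

• *Proof of 1)* The lower bound follows from (5), (11) and (7), applied to $\Phi(s)=1/(w(k)+4NTs/k^2)$. The upper bound follows from part 2) for the fan. For $w=0$, we have $\mathcal R(L)=K^5/(30\pi^2L)$. $\square$

### D. Limited slice thickness

We now bound the thickness instead of the number of orientations.

**Theorem III.4.** *Consider protocols whose profiles all satisfy $\int\psi^2\le d\varepsilon$, such as boxes of ratio at most $d$.*

1) *All of them have $G\le\pi^2d/4$. For $d\ge2$, the supremum of $G$ over them is at least $\pi^2d/4-1$.*

2) *Those with coplanar orientations have $G\le\pi d/2+2/\pi$.*

*Proof.* Let $h=d\varepsilon$, so that $\int|\hat\psi|^2\le2\pi h$.

• *Proof of 1)* On the sphere $|\xi|=K$, the variable $\theta\cdot\xi$ is uniform on $[-K,K]$. The mean of $I$ on this sphere is therefore at most $\pi hT/K=\pi^2dT/K^2$. This gives the upper bound.

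Conversely, take boxes of thickness $h$ with equal times and spacing $\varepsilon$, and let the orientations become equidistributed. Then $I/T$ converges uniformly on $B$ to $m(|\xi|)$, where $m(k)$ is the mean of $|\hat\psi|^2$ on $[-k,k]$. For $\pi/h\le k\le K$, the bound $|\hat\psi(s)|\le2/|s|$ gives
$$m(k)\ge\frac{\pi h}k-\frac4{k^2}\ge\frac{\pi^2d-4}{K^2},$$
because the middle expression decreases on that range. For $k\le\pi/h$, we have $m(k)\ge4d^2/K^2$, and $4d^2\ge\pi^2d-4$ when $d\ge2$.

• *Proof of 2)* Average $I$ over the circle of radius $K$ in the plane of the orientations. Each scan contributes $\gamma$ times
$$\frac1\pi\int_{-K}^K\frac{|\hat\psi(s)|^2ds}{\sqrt{K^2-s^2}}\le\frac{2h}K+\frac4\pi\int_{-K}^K\Big(\frac1{\sqrt{K^2-s^2}}-\frac1K\Big)\frac{ds}{s^2}=\frac{2\pi d+8/\pi}{K^2}.$$
Conclude by (5). $\square$

## IV. CONSEQUENCES FOR STANDARD PROTOCOLS

### A. Shifted scans

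Parallel scans have $N=1$. In this model, no choice of shifts, thicknesses or profiles improves on the worst-case noise of the direct scan.

### B. Three orthogonal scans

Three orientations improve the worst-case SNR by at most $\sqrt3$. For orthogonal box scans of common ratio $d$, evaluating $I$ at $K(1,1,1)/\sqrt3$ gives
$$G\le3\sin^2\frac{\pi d}{2\sqrt3}.$$
For $d\ge2\sqrt3$, the point $(2K/d)(1,1,1)$ lies in $B$ and is a zero of $I$, so $G=0$. Hence $d=\sqrt3$ is the only common ratio that can reach $G=3$, and $G<1$ for all $d\ge2.8$.

This covers the ratios 4 and 8 used in [4]. It does not contradict the generic noiseless recovery proved there. It shows that, at these ratios, low multilinear rank alone cannot give a noise bound that is uniform over images.

### C. Rotated scans

As $N\to\infty$, the fan with $N=\pi d/2$ is optimal in two senses. No protocol with $N$ orientations has an asymptotically larger gain, by Theorem III.2. No protocol rotated about a common axis with the same thickness has one either, by Theorem III.4.

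If only the thickness is limited, the common axis is no longer optimal. For large $d$, spreading sufficiently many orientations over the sphere multiplies the gain by a factor approaching $\pi/2$.

## V. CONCLUSION

Within model (1), super-resolution does improve the trade-off between resolution, noise and time, and the number of orientations limits the improvement. The worst-case bound is sharp for $N\le3$ and for $N\to\infty$. In the thick-slice limit, the optimal orientations for the mean squared error are the mirror systems. These include the two families in common use, orthogonal and equiangular scans.

We have not closed the factor two in Theorem III.3 for unrestricted profiles. Our limits apply to protocols with one scan of contiguous slices per orientation, but we do not claim that they are sharp for those protocols. They also leave room for priors that exclude oscillating patterns, such as piecewise constant images. Relaxation effects and multi-band excitation would require a different model.

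## APPENDIX

We prove parts 3) and 4) of Theorem III.2. Let $N\ge2$, $h=2N/K$ and $0\le\eta<1$. On each orientation of the fan, spend time $T/N$ with the following profile: the box of thickness $h$ convolved with the uniform probability density on an interval of length $\eta h$. The case $\eta=0$ is the box itself. Then
$$|\hat\psi(s)|=h|F(hs/2)|,\qquad F(y)=\operatorname{sinc}(y)\operatorname{sinc}(\eta y).$$

Fix $\xi\in B$, and let $aK$ be the length of its projection on the plane of the fan, so $0\le a\le1$. Up to sign and order, the numbers $h\,\theta_j\cdot\xi/2$ are
$$y_j=aN\sin(x_j/N),$$
where the $x_j$ are the $N$ points of some coset $x_0+\pi\mathbb Z$ that lie in $[-\pi N/2,\pi N/2)$. We have
$$\frac2\pi a|x_j|\le|y_j|\le a|x_j|,\qquad I(\xi)=\frac{4NT}{K^2}\,\Sigma,\qquad\Sigma=\sum_jF(y_j)^2. \tag{13}$$

*The main term.* We claim that, with an absolute constant $C$,
$$\Sigma\ge1-C(\eta+N^{-2/3}). \tag{14}$$
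If $a\le1/4$, the two points $x_j\in[-\pi,\pi)$ already contribute at least $2\operatorname{sinc}^4(\pi/4)>1$.

Let $a\ge1/4$. The Fourier transform of $\operatorname{sinc}^2(a\,\cdot)$ vanishes outside $(-2,2)$, so Poisson summation gives
$$\sum_{x\in x_0+\pi\mathbb Z}\operatorname{sinc}^2(ax)=\frac1a\ge1.$$
The terms with $|x|>N^{2/3}$ total $O(N^{-2/3})$. The remaining points are among the $x_j$, and they satisfy $|ax_j-y_j|\le|x_j|^3/(6N^2)$. We also have $|(\operatorname{sinc}^2)'(y)|\le3/y^2$. By (13), replacing $ax_j$ by $y_j$ therefore changes each term by $O(|x_j|/N^2)$, for a total of $O(N^{-2/3})$. Finally,
$$0\le\operatorname{sinc}^2y_j-F(y_j)^2\le\min(\eta^2,y_j^{-2}),$$
and these differences total $O(\eta)$ by (13). This proves (14). Taking $\eta=0$ and $\Delta=\varepsilon$ gives part 3).

*Aliasing.* Now let $\eta>0$ and $\Delta=h/M$ with $M\ge1$. Below, $C_\eta$ denotes constants that depend only on $\eta$. We have
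$$J(\xi)=\frac{4NT}{K^2}\sum_jH(y_j),\qquad H(y)=|F(y)|\sum_{m\ne0}|F(y+\pi Mm)|.$$
Since $|F(y)|\le C_\eta/(1+y^2)$, the sum over $m$ is at most $C_\eta/M^2$ for $|y|\le M$, and at most $C_\eta$ for all $y$. Hence $H(y)\le C_\eta/(M^2+y^2)$. With $\nu=\min(N,1/a)\ge1$, it follows from (13) that
$$\sum_jH(y_j)\le C_\eta\min\Big(\frac N{M^2},\ \frac1{M^2}+\frac1{aM}\Big)\le\frac{C_\eta\,\nu}M .$$

On the other hand, at least $\nu/2$ of the $x_j$ lie in $[-\pi\nu/2,\pi\nu/2)$. For these, $|y_j|\le\pi/2$, so $\Sigma\ge(2/\pi)^4\nu/2$. Consequently $J\le(C_\eta/M)I$ on $B$. For $M>C_\eta$, Lemma II.1 and (14) give
$$G\ge N\Big(1-\frac{C_\eta}M\Big)\big(1-C\eta-CN^{-2/3}\big).$$
Choose first $\eta$ and then $M$ in terms of $\delta$. The protocol uses $N/\Delta=\pi M/(2\varepsilon)$ slices per unit length, against $1/\varepsilon$ for the direct scan. This proves part 4). $\square$
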